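\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage{framed}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\compl}[1]{\overline{#1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\lf}{\mathsf{l}}
\newcommand{\rt}{\mathsf{r}}

\DeclareMathOperator{\lind}{lind}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}

\title{Hardness of Linear Index Coding over All Fields via Antipodal Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
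In \cite{EJ14} it is proved that, for each fixed finite field $\F_q$ and each $k\ge2$, deciding whether a digraph has a scalar linear index code of length $k$ over $\F_q$ is NP-complete. Later work \cite{CH23,FMW26} gives arbitrarily large constant gaps. These gaps come from the chromatic number and require a bound on the field size, whereas the designer of a code is free to choose the field.

In this paper, we remove the dependence on the field. For all constants $K$ and $\delta>0$, we prove that it is NP-hard to distinguish an undirected graph that has a code of length $3$ over every field from one in which no $\delta$ fraction of the receivers can be served by a scalar linear code of length $K$ over any field, finite or infinite. The second case also excludes vector linear codes whose block length and rate are at most $K$, and nonlinear almost affine codes of length at most $K$ over any finite alphabet. The main tool turns such a code into an odd Lipschitz function on a metric space, with a Lipschitz constant that is independent of the alphabet.

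We then classify the gap problems for the scalar linear index with constant thresholds, for every family of admissible fields. In particular, the length $3$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$. General codes with unbounded block length are not covered by our results.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{index coding} problem of Birk and Kol \cite{BK98}, a transmitter broadcasts to receivers, each of which wants one message and already holds some of the others. The side information is described by a digraph $G$. The shortest scalar linear code over a field $\F$ has length $\lind_\F(G)$, which equals the minrank of $G$ over $\F$ \cite{BBJK11}. We write $\lind_q$ when $\F=\F_q$. A change of field can change this length by a factor almost as large as the number of receivers \cite{LS09}, so choosing the field is part of the design problem.

Peeters \cite{Pee96} showed that deciding $\lind_\F(G)\le3$ is NP-hard over every field. Dau, Skachek and Chee \cite{DSC14} showed that deciding $\lind_2(G)\le2$ is NP-complete for digraphs. Using graph homomorphisms, Ebrahimi and Jafari Siavoshani \cite{EJ14} proved that deciding $\lind_q(G)\le k$ is NP-complete for every fixed $q$ and $k\ge2$. They also derived the bound
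\begin{equation}\label{eq:chi}
\lind_q(G)\ge\log_q\big((q-1)\chi(\compl G)+1\big).
\end{equation}

Bounds of this type transfer hardness from graph coloring to index coding. Langberg and Sprintson \cite{LS08} obtained conditional gaps in this way. Chawin and Haviv \cite{CH23} proved an NP-hard gap of $k$ versus $2^{(1-o(1))k/2}$ for each fixed finite field and all large $k$. Recently, Fei, Minzer and Wang \cite{FMW26} showed that coloring a $3$-colorable graph with any constant number of colors is NP-hard, and OpenAI \cite{OAI26} showed the same for finding an independent set of any constant density. By \eqref{eq:chi}, either result gives a gap of $3$ versus any constant for a \emph{fixed finite} field.

All of these gaps disappear when the field may grow with the instance. The bound \eqref{eq:chi} becomes trivial, and no function of $\chi(\compl G)$ that tends to infinity can replace it (Example~\ref{ex:line}). Over the reals, large gaps at constant rank are known for related problems in which the matrix must be bounded or positive semidefinite \cite{HMRW14,CH23,CH25,FMW26}, but index coding imposes neither condition. For length $3$ over an infinite field, or over a field chosen by the algorithm, we know of no gap in the literature beyond $3$ versus $4$.

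In this paper, we prove a gap of $3$ versus any constant $K$ for all fields at once (Theorem~\ref{thm:main}). A single reduction produces an undirected graph. In the first case, three sums of messages serve all the receivers, over any field. In the second case, no linear code of length $K$ over any field serves even a $\delta$ fraction of them. More generally, the second case excludes every code of bounded \emph{depth}, a parameter that also makes sense for nonlinear codes (Definition~\ref{def:depth}).

We draw three consequences. For vector linear codes of a fixed block length $\ell$, the gap starts at rate $2+1/\ell$, the first possible rate above $2$ (Corollary~\ref{cor:codes}). We determine the complexity of every scalar gap problem with constant thresholds and a prescribed family of fields, which extends the hardness theorem of \cite{EJ14} (Theorem~\ref{thm:dichotomy}). Finally, under a slightly stronger complexity assumption, $K$ may grow slowly with the size of the graph (Corollary~\ref{cor:growth}).

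The proof has two parts. The first is a lower bound that does not involve the size of the alphabet (Theorem~\ref{thm:lower}). The receivers are placed in a metric space with an antipodal map. As a ball in this space grows, the set of codewords generated by its messages can change only a few times, and this yields an odd Lipschitz function. The choice of a good radius is in the spirit of region growing \cite{LR99}. Other lower bounds that hold over every field are the topological ones of \cite{Hav18,AM19}.

The second part shows that it is NP-hard to decide whether such a function exists (Theorem~\ref{thm:space}). Here we adapt \cite{OAI26}. The phase vectors, the links of length zero, the geometrically distributed coefficients, the absorption of rotations by a maximal coefficient, and the use of juntas all come from that work. Its theorem concerns independent sets and its analysis uses one fixed Lipschitz constant, while we need an arbitrary one, so we give a complete proof. We also change two steps. A number-on-the-forehead argument in the style of \cite{BNS92} replaces its Ramsey-theoretic alignment lemma, and a direct variance estimate replaces its bounds on influential coordinates. These changes make all the parameters explicit.

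Section~\ref{sec:notation} fixes the notation and recalls the results that we use. Section~\ref{sec:construction} builds the metric space. Section~\ref{sec:main} contains the main results and their proofs, and Section~\ref{sec:conclusion} concludes with what remains open.

\section{Notation and Problem Statement}\label{sec:notation}

\subsection{Notation and Preliminaries}

We write $[a:b]=\{a,\dots,b\}$. Digraphs have no loops, and an undirected graph is viewed as a digraph with both orientations of each edge. We denote by $|G|$ the number of vertices of $G$, by $N_G^+(v)$ the set of out-neighbors of $v$, by $G[W]$ the subgraph induced on $W$, and by $\compl G$ the directed complement. We write $G\to H$ if there is a homomorphism from $G$ to $H$. The cycle of length $n$ is $C_n$.

If $g$ is a function of independent random variables, then $\E_jg$ is its average over the $j$th variable. The Efron--Stein inequality states that $\Var g\le\sum_j\E(g-\E_jg)^2$ (see \cite{OD14}).

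\begin{definition}[Antipodal space]
An \emph{antipodal space} is a finite set $X$ with a pseudometric $d:X\times X\to[0,\infty]$ and a distance-preserving involution $p\mapsto p^*$. A function $f:X\to\mathbb R$ is \emph{odd} if $f(p^*)=-f(p)$ for all $p$. It is \emph{$L$-Lipschitz} if $|f(p)-f(p')|\le L\,d(p,p')$ for all $p,p'$.
\end{definition}

\begin{definition}[Label Cover]
An instance consists of disjoint sets of left and right variables, alphabets $\Sigma_\lf$ and $\Sigma_\rt$, and a nonempty list $\set E$ of constraints. A constraint $e$ has a left variable $\lf(e)$, a right variable $\rt(e)$ and a map $\pi_e:\Sigma_\lf\to\Sigma_\rt$. A labeling of the variables satisfies $e$ if $\pi_e$ sends the label of $\lf(e)$ to the label of $\rt(e)$. The largest fraction of constraints that one labeling satisfies is $\val(\set E)$.
\end{definition}

We rely on the following two theorems.

\begin{theorem}[see \cite{ALMSS98,Raz98}]\label{thm:LC}
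For $0<\sigma\le1/2$, a 3SAT formula of size $n$ can be transformed in deterministic time $n^{O(\log(1/\sigma))}$ into a Label Cover instance with alphabets of size $\sigma^{-O(1)}$. The instance has value $1$ if the formula is satisfiable, and value at most $\sigma$ otherwise.
\end{theorem}

For a real function $h$ on $\{0,1\}^n$, let $\mathbf I(h)=\sum_i\E|h(z)-h(z^{(i)})|$, where $z$ is uniform and $z^{(i)}$ is $z$ with bit $i$ flipped.

\begin{theorem}[see \cite{Fri98} and {\cite[Section~9.6]{OD14}}]\label{thm:Friedgut}
Let $h:\{0,1\}^n\to\{0,1\}$, $I\ge\max\{1,\mathbf I(h)\}$ and $0<\epsilon\le1$. Then $h$ agrees, outside an $\epsilon$ fraction of the inputs, with a Boolean function of $2^{O(I/\epsilon)}$ of the bits.
\end{theorem}

Part (ii) of the next lemma is a discrete and quantitative form of a theorem of Austin \cite{Aus16}.

\begin{lemma}\label{lem:junta}
There is an absolute constant $c_0$ with the following property. Let $Q\ge2$ be a power of two, let $M\ge1$, and let $F:[0:Q-1]^n\to[-1,1]$ satisfy $|F(y)-F(y')|\le M\|y-y'\|_\infty/Q$. Take expectations over a uniform input.

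(i) If $Q\ge2n$, then $\sum_i\E|F-\E_iF|\le2M$.

(ii) If $0<\gamma\le1$ and $Q\ge4M/\gamma$, then $\E|F-F^\circ|\le\gamma$ for some $F^\circ:[0:Q-1]^n\to[-1,1]$ that depends on at most $2^{c_0M/\gamma^2}$ coordinates.
\end{lemma}

\begin{proof}
Extend $F$ to $\mathbb R^n$ by $z\mapsto\min_y\big(F(y)+M\|z-y\|_\infty/Q\big)$, and truncate the values to $[-1,1]$. The resulting function $\tilde F$ has the same Lipschitz bound, so $\sum_i|\partial_i\tilde F|\le M/Q$ almost everywhere. Let $\hat F(y)$ be the average of $\tilde F$ over $y+[0,1)^n$. Then $|\hat F-F|\le M/Q$.

View $\hat F$ as a function of the binary digits of $y$. Flipping the digit of weight $2^b$ in $y_i$ moves the unit cell by $2^b$ along the $i$th axis. Integrating $\partial_i\tilde F$ along this motion shows that the flip changes $\hat F$ on average by at most $2^{b+1}\E|\partial_i\tilde F|$, where the last average is over $[0,Q]^n$. Summing over $b$ and $i$ gives
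\[
\mathbf I(\hat F)\le2Q\sum_i\E|\partial_i\tilde F|\le2M .
\]

(i) Resampling $y_i$ amounts to flipping each of its digits with probability $1/2$. The triangle inequality gives $\sum_i\E|\hat F-\E_i\hat F|\le\mathbf I(\hat F)/2\le M$. Replacing $\hat F$ by $F$ adds at most $2nM/Q\le M$.

(ii) Let $h_\tau$ be the indicator of $\hat F>\tau$. Then $\int_{-1}^1\mathbf I(h_\tau)\,d\tau=\mathbf I(\hat F)\le2M$. Divide $[-1,1]$ into $\nu=\lceil8/\gamma\rceil$ equal intervals. In the interior of the $i$th interval, choose $\tau_i$ with $\mathbf I(h_{\tau_i})\le\nu M$. The function $-1+\frac2\nu\sum_ih_{\tau_i}$ is everywhere within $2/\nu\le\gamma/4$ of $\hat F$. Define $F^\circ$ by replacing each $h_{\tau_i}$ with its approximation from Theorem~\ref{thm:Friedgut} for $\epsilon=\gamma/4$. Then $\E|F-F^\circ|\le M/Q+\gamma/4+\gamma/2\le\gamma$, and $F^\circ$ depends on $\nu2^{O(\nu M/\gamma)}=2^{O(M/\gamma^2)}$ coordinates.
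\end{proof}

\subsection{Problem Statement}

Let $G$ be a digraph with vertex set $V$. Receiver $v\in V$ wants a message $x_v$ from an alphabet $\set X$ with at least two symbols, and knows the messages $x_w$ with $w\in N_G^+(v)$.

\begin{definition}[Index code]
An \emph{index code} for $G$ is a map $\Phi$ defined on $\set X^V$ such that, for every $v$, the message $x_v$ is determined by $\Phi(x)$ and $(x_w)_{w\in N_G^+(v)}$.

(i) The code is \emph{linear} over a field $\F$, with \emph{block length} $\ell$, \emph{length} $k$ and \emph{rate} $k/\ell$, if $\set X=\F^\ell$ and $\Phi$ is a linear map into $\F^k$. It is \emph{scalar} if $\ell=1$. The least length of a scalar linear code is $\lind_\F(G)$.

(ii) By analogy with \cite{SA98}, we call the code \emph{almost affine} of length $k$ if $\set X$ is finite, $\Phi$ maps into $\set X^k$, and the number of values that $\Phi$ can take after any set of messages has been fixed is a power of $|\set X|$. Such a code need not be linear.
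\end{definition}

A scalar linear map $\Phi(x)=\sum_vx_vu_v$, with $u_v\in\F^k$, is an index code exactly when
\begin{equation}\label{eq:valid}
u_v\notin\Span\{u_w:w\in N^+_{\compl G}(v)\}\quad\text{for all }v\in V.
\end{equation}
A code that serves only the receivers in a set $W$ gives a code for $G[W]$ once the other messages are fixed. We therefore state results about partial service in terms of induced subgraphs.

\begin{definition}[Depth]\label{def:depth}
Fix a symbol $0\in\set X$, taken to be the zero vector for a linear code. For $U\subseteq V$, let
\[
\im(U)=\{\Phi(x):x_w=0\text{ for all }w\notin U\}.
\]
The \emph{depth} of $\Phi$ is the largest $h$ for which there are sets $U_0\subseteq\dots\subseteq U_h$ with $\im(U_0)\subsetneq\dots\subsetneq\im(U_h)$.
\end{definition}

A linear code of length $k$ has depth at most $k$, because each $\im(U)$ is a subspace of $\F^k$. An almost affine code of length $k$ also has depth at most $k$, because $|\im(U)|$ is one of $1,|\set X|,\dots,|\set X|^k$. Neither bound depends on the alphabet.

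\begin{lemma}\label{lem:separate}
Let $\Phi$ be an index code for $G$. If $v\in U$ and $U'\subseteq N^+_{\compl G}(v)$, then $\im(U)\ne\im(U')$.
\end{lemma}

\begin{proof}
Let $x$ be nonzero only at $v$, so that $\Phi(x)\in\im(U)$. If $x'$ is zero outside $U'$, then receiver $v$ has the same side information under $x$ and $x'$, while $x_v\ne x'_v$. Hence $\Phi(x)\ne\Phi(x')$, and so $\Phi(x)\notin\im(U')$.
\end{proof}

\subsection{Index Coding via Graph Homomorphism}

For each $q$ and $k$ there is a finite digraph $H_k^q$ such that $\lind_q(G)\le k$ if and only if $\compl G\to\compl{H_k^q}$ (see \cite{EJ14}). The hardness theorem of \cite{EJ14} treats one target $H_k^q$ at a time. We have to exclude the infinitely many targets $H_K^q$ together, and infinite fields as well.

In the positive direction, we use two standard codes. A proper coloring of $\compl G$ gives a code that sends the sum of each color class. Thus $\lind_\F(G)\le\chi(\compl G)$ for every $\F$. The second code is a fractional version of the first.

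\begin{lemma}\label{lem:cycle}
If $\compl G\to C_{2\ell+1}$, then over every field $G$ has a scalar linear code of length $3$ and a linear code of block length $\ell$ and rate $2+1/\ell$.
\end{lemma}

\begin{proof}
The first claim holds because $C_{2\ell+1}$ is $3$-colorable. For the second, realize the cycle on $\mathbb Z_{2\ell+1}$ by joining elements that differ by $\pm\ell$, and let $c$ be the homomorphism. Put the $\ell$ symbols of $x_v$ in the slots $c(v),\dots,c(v)+\ell-1$, and send the sum in each slot. Vertices that are adjacent in $\compl G$ use disjoint slots. Hence receiver $v$ knows every other symbol that is added to one of its own.
\end{proof}

The next example is the line digraph argument of \cite{CH23}. It shows why coloring alone cannot give our main theorem.

\begin{example}\label{ex:line}
For a graph $\Gamma$, let the vertices of $G_\Gamma$ be the ordered pairs $(a,b)$ of adjacent vertices of $\Gamma$. The edges of $\compl{G_\Gamma}$ go from each $(a,b)$ to the pairs of the form $(b,b')$.

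If $\chi(\Gamma)\le q+1$, then $\lind_q(G_\Gamma)\le2$. Indeed, represent the colors by pairwise independent vectors of $\F_q^2$, and let $u_{(a,b)}$ be the color of $a$. Then \eqref{eq:valid} holds.

If $\lind_q(G_\Gamma)\le K$, then $\chi(\Gamma)\le q^{K^2}$. Indeed, color $a$ by the span of the vectors $u_{(a,b)}$ over all $b$. By \eqref{eq:valid}, $u_{(a,b)}$ lies in the color of $a$ but not in that of $b$.

Thus, as $\chi(\Gamma)$ grows, $\chi(\compl{G_\Gamma})\ge\lind_2(G_\Gamma)$ tends to infinity, while $\lind_q(G_\Gamma)\le2$ for all large $q$.
\end{example}

\section{An Antipodal Space for Label Cover}\label{sec:construction}

Fix an integer $L\ge1$ and a rational number $0<\eta<1$, and take the constant $c_0$ of Lemma~\ref{lem:junta} to be an integer. Define
\begin{align*}
D&=\lceil16L^2/\eta\rceil, & m&=\lceil2^{D+3}L/\eta\rceil,\\
\gamma&=\eta/(4m), & \Lambda&=(D+1)^m2^{\lceil c_0Lm/\gamma^2\rceil},\\
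\sigma&=\tfrac12(\eta/\Lambda^m)^{2^m}, & T&=4^m\lceil\log_2(1/\sigma)\rceil .
\end{align*}
Let $Q$ be the least power of two with $Q\ge4Lm/\gamma$. None of these numbers depends on the Label Cover instance or on its alphabets.

Let $\set E$ be a Label Cover instance. For $\ee=(e_1,\dots,e_T)\in\set E^T$ and $S\subseteq[1:T]$, the \emph{question} $\ee|_S$ is the tuple whose $s$th entry is $\lf(e_s)$ if $s\in S$, and $\rt(e_s)$ otherwise. The question determines $S$. Its set of \emph{answers} $A_S$ consists of the tuples whose $s$th entry is in $\Sigma_\lf$ if $s\in S$, and in $\Sigma_\rt$ otherwise. Put $A=A_{[1:T]}$.

The map $\pi_{\ee,S}:A\to A_S$ applies $\pi_{e_s}$ in every position $s\notin S$. The map $\rho_{\ee,S}:A_S\to A_\emptyset$ applies $\pi_{e_s}$ in every position $s\in S$. Both leave the other positions unchanged, so
\begin{equation}\label{eq:compose}
\rho_{\ee,S}\circ\pi_{\ee,S}=\pi_{\ee,\emptyset}.
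\end{equation}

Let $Z$ be the subgroup of order $DQ$ of the circle $\mathbb R/\mathbb Z$. We write $\|\alpha\|$ for the distance from $\alpha$ to $0$ on the circle.

\begin{framed}
\begin{construction}[The space $X$]\label{con:space}
The points are the pairs $(\ee,\xi)$ with $\ee\in\set E^T$ and $\xi:A\to Z$. There are two kinds of links.

(a) The points $(\ee,\xi)$ and $(\ee,\xi')$ are linked with length $\max_a\|\xi(a)-\xi'(a)\|$.

(b) Let $\set S$ be a nonempty family of subsets of $[1:T]$ with $\ee|_S=\ee'|_S$ for all $S\in\set S$. For any maps $z_S:A_S\to Z$, the points
\[
\Big(\ee,\sum_{S\in\set S}z_S\circ\pi_{\ee,S}\Big),\quad
\Big(\ee',\sum_{S\in\set S}z_S\circ\pi_{\ee',S}\Big)
\]
are linked with length zero.

The pseudometric $d$ is the shortest-path distance, and $(\ee,\xi)^*=(\ee,\xi+\frac12)$.
\end{construction}
\end{framed}

The involution preserves the links and their lengths. For a link of kind (b), this is seen by adding $\frac12$ to one of the maps $z_S$. Hence $X$ is an antipodal space. We next choose the points at which the receivers will be placed.

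\begin{framed}
\begin{construction}[The points $p_v$]\label{con:points}
Choose $\omega=(\ee,S_1,\dots,S_m)$ uniformly, where $\ee\in\set E^T$ and $S_j\subseteq[1:T]$. Independently for each $j\in[1:m]$, choose a coefficient $t_j\in[0:D]$ with
\[
\Pr[t_j\ge i]=2^{-i}\qquad(0\le i\le D),
\]
and, independently of $t_j$, a uniform table $y_j:A_{S_j}\to[0:Q-1]$. The sampled point is $(\ee,\xi_{t,y})$, where
\[
\xi_{t,y}=\sum_{j=1}^m\frac{t_j}{DQ}\,\big(y_j\circ\pi_{\ee,S_j}\big)\pmod1 .
\]
Let $\Sigma=\max\{|\Sigma_\lf|,|\Sigma_\rt|\}$ and
\[
N=|\set E|^T\,2^{(T+D)m}\,Q^{m\Sigma^T}.
\]
List the sampled points as $p_1,\dots,p_N$, repeating an outcome of probability $\alpha$ exactly $\alpha N$ times.
\end{construction}
\end{framed}

Each $\alpha N$ is an integer, so the empirical distribution of the list is exactly the sampling distribution.

To enumerate the links of kind (b) for a pair $\ee,\ee'$, it suffices to use the largest admissible family $\set S$, since some of the maps $z_S$ may be zero. The space, its distances and the list can therefore be computed deterministically in time polynomial in the size of the instance, in $N$, and in $(DQ)^{(2\Sigma)^T}$. For fixed $L$, $\eta$ and alphabets, this is polynomial time.

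\section{Main results}\label{sec:main}

We first determine when $X$ carries an odd Lipschitz function of large mean square. We then show that a code of small depth produces such a function. The complexity results follow by combining the two statements.

\subsection{Properties of the Space $X$}

\begin{lemma}\label{lem:complete}
If $\val(\set E)=1$, then there is a map $\varphi:X\to\mathbb R/\mathbb Z$ with $\varphi(p^*)=\varphi(p)+\frac12$ and $\|\varphi(p)-\varphi(p')\|\le d(p,p')$ for all $p,p'$.
\end{lemma}

\begin{proof}
Fix a labeling that satisfies every constraint. Let $a_\ee\in A$ be the tuple of labels of $\lf(e_1),\dots,\lf(e_T)$, and put $\varphi(\ee,\xi)=\xi(a_\ee)$. Along a link of kind (a), $\varphi$ moves by at most the length of the link. The answer $\pi_{\ee,S}(a_\ee)$ is the tuple of labels of the variables in $\ee|_S$, so it depends only on that question. Hence $\varphi$ is constant along each link of kind (b). The identity for $p^*$ is immediate.
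\end{proof}

For the opposite case, we consider $m$ players. Given $\omega$, the \emph{view} of player $j$ consists of the questions $\ee|_{S_i}$ with $i\ne j$.

\begin{lemma}\label{lem:players}
Assume that $\val(\set E)\le\sigma$. Suppose that each player $j$ chooses, as a function of its view, a list $\set J_j$ of at most $\Lambda$ pairs $(i,a)$ with $i\ne j$ and $a\in A_{S_i}$. Put
\[
B_j=\{\rho_{\ee,S_i}(a):(i,a)\in\set J_j\}\subseteq A_\emptyset .
\]
Then $\Pr_\omega[B_1\cap\dots\cap B_m\ne\emptyset]\le\eta$.
\end{lemma}

\begin{proof}
Suppose that the probability exceeds $\eta$. Order each list and pad it to length $\Lambda$, using only the view. There is then a fixed choice of one position in each list for which the selected pairs $(i,a)$ all have the same image $\rho_{\ee,S_i}(a)$ with probability greater than $\eta/\Lambda^m$. Let $b_j(\ee,\mathbf S)$ be the image selected by player $j$, where $\mathbf S=(S_1,\dots,S_m)$. It does not depend on $S_j$. Let $H(\ee,\mathbf S)$ be the indicator of $b_1=\dots=b_m$.

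Choose two independent uniform copies $S_j^0,S_j^1$ of each set. For $\beta\in\{0,1\}^m$, write $\mathbf S^\beta=(S_1^{\beta_1},\dots,S_m^{\beta_m})$. Applying the Cauchy--Schwarz inequality once for each $j$ gives
\[
\E\prod_{\beta\in\{0,1\}^m}H(\ee,\mathbf S^\beta)\ge(\E H)^{2^m}>2\sigma .
\]
Suppose that the product equals $1$. If $\beta$ and $\beta'$ differ only in position $j$, then $b_j$ is the same at $\mathbf S^\beta$ and $\mathbf S^{\beta'}$. The common image is therefore the same for all $\beta$. In particular,
\begin{equation}\label{eq:agree}
\Pr\big[b_1(\ee,\mathbf S^{\mathbf 0})=b_1(\ee,\mathbf S^{\mathbf 1})\big]>2\sigma ,
\end{equation}
where $\mathbf0$ and $\mathbf1$ are the two constant strings.

Except with probability $(1-4^{-m})^T\le\sigma$, some position $s$ lies in $S_i^0\setminus S_i^1$ for every $i$. Fix sets with this property, fix such an $s$, and fix every constraint of $\ee$ other than $e_s$.

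Under $\mathbf S^{\mathbf0}$, the view of player $1$ depends on $e_s$ only through $\lf(e_s)$. The $s$th entry of the answer that it selects thus defines a labeling of the left variables. In the same way, its answer under $\mathbf S^{\mathbf1}$ defines a labeling of the right variables. Equality in position $s$ of the two images in \eqref{eq:agree} says that these labelings satisfy $e_s$. Since $e_s$ is uniform, this has probability at most $\sigma$. The probability in \eqref{eq:agree} is therefore at most $2\sigma$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:space}
If $\val(\set E)\le\sigma$, then every odd $L$-Lipschitz function $f:X\to[-1,1]$ satisfies
\[
\frac1N\sum_{v=1}^Nf(p_v)^2\le5\eta .
\]
\end{theorem}

\begin{proof}
Call $t=(t_1,\dots,t_m)$ \emph{full} if $t_h=D$ for some $h$. By the choice of $m$,
\begin{equation}\label{eq:full}
\Pr[t\text{ is not full}]=(1-2^{-D})^m\le\frac{2^D}m\le\frac\eta{8L}.
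\end{equation}

\emph{Step 1: lists.}
For a given $\omega$ and a full $t$, consider $F_t(y)=f(\ee,\xi_{t,y})$ as a function of the entries $y_i(a)$ with $t_i>0$. Changing each entry by at most $r$ moves the point by at most $mr/Q$. Lemma~\ref{lem:junta}(ii), with $M=Lm$, gives a function $F_t^\circ$ with values in $[-1,1]$ such that
\begin{equation}\label{eq:approx}
\E_y(F_t-F_t^\circ)^2\le2\,\E_y|F_t-F_t^\circ|\le2\gamma .
\end{equation}
It depends only on the entries indexed by a set $J_t$ of at most $2^{c_0Lm/\gamma^2}$ pairs $(i,a)$ with $t_i>0$.

The function $f$ is constant along the links of kind (b). Hence $F_t$ is determined by $t$ and the questions $\ee|_{S_i}$ with $t_i>0$. (If several sets $S_i$ coincide, their weighted tables are added to form a single map $z_S$.) We choose $F_t^\circ$ and $J_t$ by a fixed rule that uses only these data. The list
\[
\set J_j=\bigcup_{t\text{ full},\ t_j=0}J_t
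\]
is then a function of the view of player $j$, and it has at most $\Lambda$ elements.

By Lemma~\ref{lem:players}, the sets $B_1,\dots,B_m$ have no common element, except with probability $\eta$ over $\omega$. Fix an $\omega$ for which they have none, and choose a map $\iota:A_\emptyset\to[1:m]$ with
\begin{equation}\label{eq:iota}
b\notin B_{\iota(b)}\quad\text{for all }b\in A_\emptyset .
\end{equation}

\emph{Step 2: rotations.}
Let $\theta\in[0:Q-1]^m$ be uniform and independent of $t$ and $y$. Define $\zeta_\theta:A\to Z$ by $\zeta_\theta(a)=\theta_{\iota(\pi_{\ee,\emptyset}(a))}/Q$, and put
\[
g(t,y,\theta)=f(\ee,\xi_{t,y}+\zeta_\theta),\qquad
\Delta_j=|g-\E_{\theta_j}g| .
\]
Fix $t$ and $y$. Adding $Q/2$ modulo $Q$ to every $\theta_j$ changes the sign of $g$, so $\E_\theta g=0$. The Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\E_\theta\,g^2\le\sum_j\E_\theta\,\Delta_j^2 .
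\end{equation}
Lemma~\ref{lem:junta}(i) applies to $g$ as a function of $\theta$, with $M=L$ and $n=m$. Since $\Delta_j\le2$, it gives
\begin{equation}\label{eq:L1}
\sum_j\E_\theta\,\Delta_j\le2L,\qquad\sum_j\E_\theta\,\Delta_j^2\le4L .
\end{equation}

Now suppose that $t$ is full, and choose $h$ with $t_h=D$. Let $y^\theta$ agree with $y$, except that
\[
y_h^\theta(a)=y_h(a)+\theta_{\iota(\rho_{\ee,S_h}(a))}\pmod Q .
\]
By \eqref{eq:compose}, we have $\xi_{t,y}+\zeta_\theta=\xi_{t,y^\theta}$, and hence $g(t,y,\theta)=F_t(y^\theta)$. Moreover, $y^\theta$ is uniform for each fixed $\theta$. It follows that
\begin{equation}\label{eq:same}
\E_{y,\theta}\,g^2=\E_yF_t^2\quad\text{for every full }t .
\end{equation}

Suppose in addition that $t_j=0$. Every $(h,a)\in J_t$ then has $\rho_{\ee,S_h}(a)\in B_j$, and \eqref{eq:iota} shows that $\iota(\rho_{\ee,S_h}(a))\ne j$. Thus $F_t^\circ(y^\theta)$ does not depend on $\theta_j$. Among all functions that do not depend on $\theta_j$, the closest to $g$ in mean square is $\E_{\theta_j}g$. By \eqref{eq:approx},
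\begin{equation}\label{eq:zero}
\E_{y,\theta}\,\Delta_j^2\le2\gamma\quad\text{if $t$ is full and }t_j=0 .
\end{equation}

\emph{Step 3: lowering a coefficient.}
Fix $y$, $\theta$ and all coefficients except $t_j$, and write $\Delta(i)$ for the value of $\Delta_j$ at $t_j=i$. Changing $t_j$ by one moves the point by at most $1/D$. Hence $|\Delta(i)-\Delta(i-1)|\le2L/D$, and
\[
\Delta(i)^2-\Delta(i-1)^2\le2\Delta(i)\big(\Delta(i)-\Delta(i-1)\big)\le\frac{4L}D\Delta(i).
\]
Since $\Pr[t_j\ge i]\le2\Pr[t_j=i]$, we obtain
\begin{align*}
\E\,\Delta(t_j)^2&=\Delta(0)^2+\sum_{i=1}^D\Pr[t_j\ge i]\big(\Delta(i)^2-\Delta(i-1)^2\big)\\
&\le\Delta(0)^2+\frac{8L}D\,\E\,\Delta(t_j).
\end{align*}
Average over the remaining variables and sum over $j$. Using $\Pr[t_j=0]=1/2$ together with \eqref{eq:ES} and \eqref{eq:L1}, we get
\[
\E\,g^2\le2\sum_j\E\big[\Delta_j^2\,\mathbf 1_{\{t_j=0\}}\big]+\frac{16L^2}D .
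\]
The last term is at most $\eta$. By \eqref{eq:zero}, the full vectors $t$ contribute at most $4m\gamma=\eta$ to the first term. By \eqref{eq:full} and \eqref{eq:L1}, the other vectors contribute at most $2\cdot4L\cdot\eta/(8L)=\eta$. So $\E g^2\le3\eta$.

By \eqref{eq:same} and \eqref{eq:full}, the mean of $f^2$ at the sampled point, given our fixed $\omega$, is at most $4\eta$. The excluded values of $\omega$ add at most $\eta$.
\end{proof}

\subsection{Lower Bounds}

The next theorem takes the place of \eqref{eq:chi}. It holds in any antipodal space and for codes over any alphabet.

\begin{theorem}\label{thm:lower}
Let $X$ be an antipodal space, let $R>0$, and let $K$ be a positive integer. Suppose that the vertices $v$ of a nonempty digraph $G$ are placed at points $p_v\in X$ so that
\begin{equation}\label{eq:far}
d(p_v,p_w^*)>R\quad\text{whenever }w=v\text{ or }(v,w)\in E(G).
\end{equation}
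If $G$ has an index code of depth at most $K$, then there is an odd $(16K/R)$-Lipschitz function $f:X\to[-1,1]$ with $|f(p_v)|=1$ for at least half of the vertices.
\end{theorem}

\begin{proof}
For $p\in X$ and $r\ge0$, put
\[
I_r(p)=\im\big(\{w:d(p_w,p)\le r\}\big).
\]
Let $r\le R$. The ball of radius $r$ around $p_v$ contains $p_v$. If $d(p_w,p_v^*)\le r$, then $d(p_v,p_w^*)\le R$, so $w\in N^+_{\compl G}(v)$ by \eqref{eq:far}. Lemma~\ref{lem:separate} gives
\begin{equation}\label{eq:differ}
I_r(p_v)\ne I_r(p_v^*).
\end{equation}
Put $\varepsilon=R/(8K)$. If $r\ge\varepsilon$ and $d(p,p')\le\varepsilon$, then the triangle inequality gives
\begin{equation}\label{eq:sandwich}
I_{r-\varepsilon}(p)\subseteq I_r(p')\subseteq I_{r+\varepsilon}(p).
\end{equation}

Consider the $4K$ radii $r=\varepsilon,3\varepsilon,\dots,(8K-1)\varepsilon$. Call $v$ \emph{stable} at $r$ if $I_{r-\varepsilon}(p)=I_{r+\varepsilon}(p)$ for both $p=p_v$ and $p=p_v^*$. For each $p$, the chain
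\[
I_0(p)\subseteq I_{2\varepsilon}(p)\subseteq\dots\subseteq I_R(p)
\]
has at most $K$ strict inclusions. Every vertex is therefore stable at $2K$ or more of the radii. Fix a radius $r$ at which at least half of the vertices are stable.

Put an arbitrary linear order on the finitely many sets $I_r(p)$. Let $\sg(p)$ be $1$, $0$ or $-1$ according to whether $I_r(p)$ is greater than, equal to or less than $I_r(p^*)$ in this order. The function $\sg$ is odd. By \eqref{eq:differ}, exactly one of $p_v$ and $p_v^*$ has sign $1$. Let $Y$ consist of these points of sign $1$, taken over the stable vertices $v$.

If $p\in Y$ and $d(p,p')\le\varepsilon$, then stability and \eqref{eq:sandwich} give $I_r(p')=I_r(p)$ and $I_r(p'^*)=I_r(p^*)$. Thus $\sg=1$ at every point within distance $\varepsilon$ of $Y$. Since $\sg(p^*)=-1$ for $p\in Y$, we conclude that $d(p^*,Y)>\varepsilon$ for every $p\in Y$.

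Finally, set $\psi(p)=\max\{0,1-d(p,Y)/\varepsilon\}$ and $f(p)=\psi(p)-\psi(p^*)$. The function $f$ is odd, takes values in $[-1,1]$, and is Lipschitz with constant $2/\varepsilon=16K/R$. It equals $1$ on $Y$, so $|f(p_v)|=1$ for every stable $v$.
\end{proof}

\subsection{Computational Complexity of $\lind_\F(\cdot)$}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For all fixed positive integers $K,\ell$ and every fixed rational $0<\delta\le1$, the following promise problem is NP-hard under deterministic polynomial-time reductions.
\begin{framed}
\noindent\begin{tabular}{@{}r p{6.2cm}@{}}
Input: & An undirected graph $G$.\\
Yes: & $\compl G\to C_{2\ell+1}$. In particular, $\lind_\F(G)\le3$ for every field $\F$.\\
No: & For every vertex set $W$ with $|W|\ge\delta|G|$, every index code for $G[W]$, over any alphabet, has depth greater than $K$. In particular, $\lind_\F(G[W])>K$ for every field $\F$.
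\end{tabular}
\end{framed}
\end{theorem}

\begin{proof}
Put $R=1/(4\ell+2)$, $L=16K/R$ and $\eta=\delta/11$. These determine the parameters of Section~\ref{sec:construction}. Given a 3SAT formula, apply Theorem~\ref{thm:LC} with the resulting $\sigma$, and then apply Constructions~\ref{con:space} and~\ref{con:points}.

If $d(p_v,p_v^*)\le R$ for some $v$, output the edgeless graph on $\lceil(K+1)/\delta\rceil$ vertices. This is a ``No'' instance: adding vertices one at a time and applying Lemma~\ref{lem:separate} shows that every code for an edgeless graph on $h$ vertices has depth at least $h$.

Otherwise, output the graph $G$ on $[1:N]$ in which distinct vertices $v,w$ are adjacent exactly when $d(p_v,p_w^*)>R$. This relation is symmetric, and \eqref{eq:far} holds. The reduction runs in polynomial time.

Suppose that the formula is satisfiable, and let $\varphi$ be the map of Lemma~\ref{lem:complete}. Then $d(p,p^*)\ge1/2>R$ for all $p$, so the output is $G$. If $v$ and $w$ are adjacent in $\compl G$, then modulo $1$,
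\[
\varphi(p_w)-\varphi(p_v)\in\big[\tfrac12-R,\tfrac12+R\big]=\big[\tfrac\ell{2\ell+1},\tfrac{\ell+1}{2\ell+1}\big].
\]
Let $c(v)=\lfloor(2\ell+1)\varphi(p_v)\rfloor\in\mathbb Z_{2\ell+1}$. Then $c(w)-c(v)$ is $\ell$ or $\ell+1=-\ell$. Hence $c$ is a homomorphism from $\compl G$ to $C_{2\ell+1}$, and Lemma~\ref{lem:cycle} gives the code of length $3$.

Suppose that the formula is unsatisfiable and that the output is $G$. Assume that $|W|\ge\delta N$ and that $G[W]$ has a code of depth at most $K$. Theorem~\ref{thm:lower}, applied to $G[W]$, gives an odd $L$-Lipschitz function $f:X\to[-1,1]$ with
\[
\frac1N\sum_vf(p_v)^2\ge\frac\delta2>5\eta .
\]
This contradicts Theorem~\ref{thm:space}.
\end{proof}

\begin{corollary}\label{cor:codes}
For all fixed $K,\ell$ and $\delta$ as above, it is NP-hard to distinguish the following two cases for an undirected graph $G$.

(i) Over every field, $G$ has a scalar linear code of length $3$ and a linear code of block length $\ell$ and rate $2+1/\ell$.

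(ii) No induced subgraph on at least $\delta|G|$ vertices has a linear code, over any field, whose block length and rate are both at most $K$. No such subgraph has an almost affine code of length at most $K$ over any finite alphabet.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $K^2$ in place of $K$, and use Lemma~\ref{lem:cycle}. Every code described in (ii) has depth at most $K^2$.
\end{proof}

The thresholds $3$ and $2+1/\ell$ cannot be lowered unless $\mathrm P=\mathrm{NP}$. This follows from a test for rate $2$ that goes back to Blasiak, Kleinberg and Lubetzky \cite{BKL10}. We include the short proof for linear codes.

\begin{lemma}\label{lem:two}
Let $\sim$ be the smallest equivalence relation on $V(G)$ for which each set $N^+_{\compl G}(v)$ lies within one class. If $G$ has a linear code of rate at most $2$, then no edge of $\compl G$ joins equivalent vertices. Conversely, if no edge of $\compl G$ joins equivalent vertices, then $\lind_\F(G)\le2$ whenever $|\F|\ge|G|$.
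\end{lemma}

\begin{proof}
Consider a linear code of block length $\ell$ and length at most $2\ell$. Since receiver $v$ can decode, $\im(\{v\})$ has dimension $\ell$ and meets $\im(N^+_{\compl G}(v))$ only in $0$. The latter space thus has dimension at most $\ell$, and it equals $\im(\{w\})$ for each $w\in N^+_{\compl G}(v)$. Equivalent vertices therefore have equal spaces, while the ends of an edge of $\compl G$ have different ones.

For the converse, assign pairwise independent vectors of $\F^2$ to the classes. Then \eqref{eq:valid} holds.
\end{proof}

In the next theorem, a family of fields is called \emph{bounded} if some integer bounds the sizes of all its members.

\begin{theorem}\label{thm:dichotomy}
Fix integers $1\le k\le K$, a finite field $\F_q$, and a family $\set F$ of fields that has $\F_q$ as a member. Consider the following promise problem.
\begin{framed}
\noindent\begin{tabular}{@{}r p{6.2cm}@{}}
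Input: & A digraph $G$.\\
Yes: & $\lind_q(G)\le k$.\\
No: & $\lind_\F(G)>K$ for every $\F\in\set F$.
\end{tabular}
\end{framed}
\noindent It is solvable in polynomial time if $k=1$, or if $k=2$ and $\set F$ is not bounded. In all other cases it is NP-hard.
\end{theorem}

\begin{proof}
For $k\ge3$, apply Theorem~\ref{thm:main}. For $k=1$, condition \eqref{eq:valid} shows that $\lind_q(G)\le1$ exactly when $\compl G$ has no edges.

Let $k=2$ and suppose that $\set F$ is not bounded. By Lemma~\ref{lem:two}, a ``Yes'' instance has no edge of $\compl G$ between equivalent vertices. A ``No'' instance has such an edge, because some member of $\set F$ has at least $|G|$ elements. The presence of such an edge can be tested in polynomial time.

Finally, let $k=2$ and suppose that all members of $\set F$ have at most $q'$ elements. It is NP-hard to distinguish $\chi(\Gamma)\le3$ from $\chi(\Gamma)>(q')^{K^2}$, by \cite{FMW26} or by Theorem~\ref{thm:main}. By Example~\ref{ex:line}, the map $\Gamma\mapsto G_\Gamma$ sends the first case to ``Yes'' and the second to ``No''.
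\end{proof}

The hardness theorem of \cite{EJ14} is the case $K=k$ and $\set F=\{\F_q\}$. For bounded families, the theorem already follows from \cite{FMW26} and the argument of \cite{CH23}. The new hard cases are those in which $\set F$ is not bounded.

Since the parameters are explicit, $K$ can also grow. We write $\log^{(j)}$ for the $j$-fold iterated logarithm.

\begin{corollary}\label{cor:growth}
There is a constant $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm distinguishes, for undirected graphs $G$ with a large number $N$ of vertices, the case that $\lind_\F(G)\le3$ for every field from the case that
\[
\lind_\F(G)>c\sqrt{\log^{(4)}N}\quad\text{for every field }\F .
\]
\end{corollary}

\begin{proof}
Use the reduction of Theorem~\ref{thm:main} with $\ell=\delta=1$. Then $D=O(K^2)$ and $m=2^{O(K^2)}$. The numbers $Q$ and $\log\Lambda$ are polynomial in $m$, and each of $\log(1/\sigma)$, $T$ and $\log\Sigma$ is $2^{O(m)}$. For a formula of size $n$, the running time and the output size are at most
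\[
n^{2^{O(m)}}\cdot2^{2^{2^{O(m)}}}.
\]
Take $K=\lfloor c'(\log^{(4)}n)^{1/2}\rfloor$, with $c'$ small enough that $m\le(\log^{(3)}n)^{1/2}$ for large $n$. The displayed quantity is then at most $n^{\log\log n}$. Hence $\log^{(4)}N\le2\log^{(4)}n$, and $K\ge(c'/2)(\log^{(4)}N)^{1/2}$ for large $n$.

If the reduction takes its edgeless branch, the formula is unsatisfiable. Otherwise $N$ tends to infinity with $n$, and a distinguishing algorithm for $c=c'/2$ decides the formula in time $n^{O(\log\log n)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

It was known that the scalar linear index is hard to compute, and hard to approximate within any constant, over a fixed finite field. We have shown that freedom in the choice of field does not help. Even when length $3$ suffices over every field, it is NP-hard to find a scalar linear code of any prescribed constant length over any field, or one that serves a prescribed constant fraction of the receivers. Length $2$ is different: it is hard for bounded families of fields and easy for all other families.

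Our lower bound counts the strict inclusions in a chain of sets of codewords. It therefore gives nothing for general vector linear codes of unbounded block length, or for general nonlinear codes over unbounded alphabets. We do not prove that the minimum broadcast rate itself is NP-hard to approximate. Doing so by this approach would require a version of Theorem~\ref{thm:lower} in which the rate replaces the depth.

\end{document}
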